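\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}
\newtheorem{remark}{Remark}

\newcommand{\prob}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\ER}{Erd\H{o}s--R\'enyi}

\title{Seeded Graph Matching via Monochromatic Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of recovering the hidden vertex correspondence between two
correlated random graphs. Each graph keeps the edges of a common parent $\calG(n,p)$
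with probability $s=\Theta(1)$, and the partner of each vertex is revealed, as a seed,
with probability $\alpha$. Mossel and Xu showed that exact recovery is possible in
polynomial time down to the information-theoretic limit $nps^2-\log n\to+\infty$ in
two regimes: when $np\le n^{1/2-\epsilon}$ and $\alpha\ge n^{-1/2+3\epsilon}$, and when
$np\le n^{\epsilon}$ and $\alpha\ge n^{-1+3\epsilon}$ with $\epsilon<1/6$.

We give a short, self-contained proof of one statement that contains both results:
it suffices that $\alpha\ge n^{\delta}p$ for some fixed $\delta>0$. Our algorithm colors
each graph with a constant number of colors, matches two vertices if they reach a common
seed by short paths in every color, and finishes greedily. The analysis consists of
three elementary lemmas.
\end{abstract}

\section{Introduction}

This paper gives a short proof of the main result of Mossel and Xu~\cite{MX} on seeded
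graph matching: a small set of seeds allows two sparse correlated random graphs to be
matched exactly, in polynomial time, down to the information-theoretic limit.
The underlying model is due to Pedarsani and Grossglauser~\cite{PG}.

\begin{definition}[The seeded model $\calG(n,p;s,\alpha)$]
Draw $G_0\sim\calG(n,p)$ on the vertex set $[n]$. Form $G_1^*$ and $G_2$ by keeping each
edge of $G_0$ in each of them with probability $s$. Draw a uniform permutation $\pi^*$ of
$[n]$, and let $G_1$ be the image of $G_1^*$ under $\pi^*$. Put each vertex in the seed set
$I_0$ with probability $\alpha$. All these choices are independent.
We observe $G_1$, $G_2$ and the restriction $\pi_0$ of $\pi^*$ to $I_0$, and must output $\pi^*$.
\end{definition}

Throughout, $s=\Theta(1)$, logarithms are natural, and ``with high probability'' means
with probability $1-o(1)$ as $n\to\infty$.

Without seeds, the threshold for exact recovery in sparse graphs is
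$nps^2=\log n$~\cite{CK}. The condition $nps^2-\log n\to+\infty$ remains necessary with
seeds, as long as $\alpha$ stays away from $1$~\cite[Theorem 2]{MX}.
Early seeded algorithms~\cite{YG,KL} count common matched neighbors, and their
guarantees require $n^{1-o(1)}$ seeds when $np=\Theta(\log n)$. See~\cite{FN} for recent
work on the case where almost every vertex is a seed. By looking at distant seeds,
Mossel and Xu reached the threshold with $n^{1/2+3\epsilon}$ seeds, and with only
$n^{3\epsilon}$ seeds when $np\le n^\epsilon$.

Polynomial-time algorithms that need no seeds have since been found for part of this
range. They cover $np=n^{\Omega(1)}$~\cite{DL}, and sparser graphs when $s^2$ exceeds
Otter's constant $0.338\ldots$ and $nps^2\ge(1+\Omega(1))\log n$~\cite{MWXY,CWY}.
These results have long proofs, and they do not apply to sparse graphs with small $s$,
or to $nps^2=(1+o(1))\log n$. To our knowledge, the original arguments are still the only
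ones for the two results of Mossel and Xu. The first uses a reduction to maximum flow and
ten lemmas, which include a branching process analysis and two enumerations of overlapping
subgraphs. The second uses another algorithm, five more lemmas, and a concentration
inequality for multivariate polynomials.

\begin{question}
Do both results follow from one short and elementary argument?
\end{question}

\subsection{Main Results}

We answer this question by showing that it is enough for the number of seeds to exceed
the average degree by an arbitrarily small power of $n$.

\begin{theorem}\label{thm:main}
Fix $\epsilon>0$ and let $s=\Theta(1)$. Assume
\begin{align}
nps^2-\log n&\to+\infty, \label{eq:it}\\
\alpha&\ge n^{4\epsilon}p. \label{eq:seeds}
\end{align}
Then Algorithm~\ref{alg:main}, which is deterministic and runs in time $O(n^3)$,
outputs $\pi^*$ with high probability under $\calG(n,p;s,\alpha)$.
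\end{theorem}

\begin{corollary}[{\cite[Theorems 1 and 3]{MX}}]\label{cor:MX}
Fix $\epsilon>0$, let $s=\Theta(1)$, and assume \eqref{eq:it}. In each of the following
cases, a polynomial-time algorithm outputs $\pi^*$ with high probability:
\begin{enumerate}[(a)]
\item $np\le n^{1/2-\epsilon}$ and $\alpha\ge n^{-1/2+3\epsilon}$;
\item $np\le n^{\epsilon}$ and $\alpha\ge n^{-1+3\epsilon}$.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (a), $\alpha/p\ge n^{4\epsilon}$, which is \eqref{eq:seeds}. In case (b),
$\alpha/p\ge n^{2\epsilon}$, so Theorem~\ref{thm:main} applies with $\epsilon/2$ in place
of $\epsilon$.
\end{proof}

\begin{remark}
Algorithm~\ref{alg:main} takes the place of the two algorithms used in~\cite{MX} for
these results. In case (b) we do not need the restriction $\epsilon<1/6$, and
$n^{\epsilon+\delta}$ seeds suffice for any fixed $\delta>0$. The separate result
\cite[Theorem 4]{MX}, which needs fewer seeds when $np=bn^a$, is not reproved here.
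\end{remark}

\subsection{Key Ideas of the Algorithm and Its Analysis}

Our starting point is the idea of~\cite{MX} that a vertex is identified by a constant
number of disjoint paths to seeds. Disjoint branches serve the same purpose in the
``dangling trees'' of~\cite{GM}. We also follow~\cite{MX} in finding the paths of a true
pair inside the intersection graph, and in excluding false pairs by counting subgraphs.
Three changes shorten the proof.

First, we \emph{discard} seeds until a prescribed number remain, and we use their scarcity
in the subgraph count. The neighborhoods may then be much larger than $\sqrt n$, so one
test covers both parts of Corollary~\ref{cor:MX}.

Second, we force the paths to be disjoint by \emph{coloring} the vertices. This device
comes from color coding~\cite{AYZ}, which was used in~\cite{MWXY} to count trees. We then
need only one path at a time, and breadth-first search finds it. The colors also replace
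the enumeration of overlap patterns: for a false pair, all but two colors attach a new
seed to two distinct vertices already seen, and each attachment costs a factor
$n^{-\epsilon+o(1)}$.

Third, the test only has to match \emph{most} vertices, so Chebyshev's inequality suffices
for neighborhood growth. The other vertices are matched by a greedy form of percolation
matching~\cite{YG}. Completing a correct partial matching by percolation is the approach
of~\cite{MWXY}, and our greedy rule is the one used in~\cite{CWY}. Both papers assume
$nps^2\ge(1+\Omega(1))\log n$. We show that the rule works under \eqref{eq:it}, by a union
bound that extends the classical fact that vertices of low degree are far apart
(compare \cite[Lemma 2]{MX}).

\section{Our Algorithm}

From now on we assume \eqref{eq:it} and \eqref{eq:seeds}, and take $n$ sufficiently large.
Write $d=np$ and $q=ps^2$. Since $\alpha\le1$, we have $\log n\le nq\le d\le n^{1-4\epsilon}$.
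The algorithm uses paths of length at most $\ell$, with $m$ colors and $K$ seeds per color,
where
\[
\ell=\left\lfloor\frac{(1-2\epsilon)\log n}{\log d}\right\rfloor,\qquad
m=\left\lceil\frac3\epsilon\right\rceil+2,\qquad
K=\left\lceil\frac{n^{1+\epsilon}}{d^\ell}\right\rceil .
\]
Thus $1\le\ell\le\log n/\log\log n$ and $n^{1-2\epsilon}/d<d^\ell\le n^{1-2\epsilon}$.
In particular $K\le 2n^{1+\epsilon}/d^\ell\le 2n^{3\epsilon}d$, and so
\begin{equation}\label{eq:K}
K\le 2n^{-\epsilon}\alpha n,\qquad
\frac{Kd^\ell}{n}\ge n^{\epsilon},\qquad
\frac{Kd^{2\ell}}{n^2}\le 2n^{-\epsilon}.
\end{equation}
Informally, these say that we have enough seeds, that a typical vertex is within distance
$\ell$ of one of $K$ given seeds, and that two unrelated vertices are rarely within
distance $\ell$ of the same one.

In a vertex-colored graph, a \emph{$c$-path} from $w$ to $x$ is a path of length at most
$\ell$ in which every vertex, except possibly $x$, has color $c$.

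\begin{algorithm}[ht]
\caption{Graph matching based on monochromatic paths to seeds}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $G_1$, $G_2$, $\pi_0$, and the integers $\ell,m,K$.
\STATE {\bfseries Color:} Let $I$ consist of the $mK$ smallest seeds, and split it in order
into sets $I_1,\dots,I_m$ of size $K$. (Fail if $|I_0|<mK$.) For each $w\in I_c$, match
$\pi_0(w)\in V(G_1)$ with $w\in V(G_2)$ and give both color $c$. In each graph, color the
remaining vertices $1,2,\dots,m,1,2,\dots$ in the order of their labels.
\STATE {\bfseries Match most vertices:} A pair of unmatched vertices $u\in V(G_1)$,
$v\in V(G_2)$ \emph{passes} if for every color $c$ there is a seed $w\in I_c$ with a $c$-path
from $\pi_0(w)$ to $u$ in $G_1$ and a $c$-path from $w$ to $v$ in $G_2$. Match all pairs that
pass. (Fail if two of them conflict.)
\STATE {\bfseries Match the rest:} The \emph{score} of a pair of unmatched vertices $(u,v)$
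is the number of matched pairs $(x,y)$ with $ux\in E(G_1)$ and $vy\in E(G_2)$. While
unmatched vertices remain, match a pair of largest score and update the scores.
\STATE {\bfseries Output:} the resulting bijection $\widehat\pi:V(G_2)\to V(G_1)$.
\end{algorithmic}
\end{algorithm}

The running time is checked in Appendix~\ref{app:time}.

\section{Analysis of Algorithm~\ref{alg:main}}

Apart from Cayley's formula for the number of trees, we use only the standard tail bounds
\eqref{eq:cheb}--\eqref{eq:lower} of Appendix~\ref{app:tail}.

We begin by fixing the colors. Let $\chi_1(x)$ be the color of $\pi^*(x)$ in $G_1$, let
$\chi_2(x)$ be the color of $x$ in $G_2$, and put
\[
V_c=\{x\in[n]\setminus I:\ \chi_1(x)=\chi_2(x)=c\}.
\]
By \eqref{eq:K}, $mK=o(\alpha n)$, so $|I_0|\ge mK$ with high probability. Given $I_0$ and
the restriction of $\pi^*$ to $I$, the rest of $\pi^*$ is a uniform bijection. Hence $|V_c|$
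is hypergeometric with mean $(1+o(1))n/m^2$. By \eqref{eq:cheb}, with high probability
\begin{equation}\label{eq:colors}
|I_0|\ge mK\qquad\text{and}\qquad |V_c|\ge\frac{n}{2m^2}\quad\text{for every color }c.
\end{equation}
The colors depend only on $(I_0,\pi^*)$, which is independent of $(G_0,G_1^*,G_2)$.
We condition on any value of $(I_0,\pi^*)$ satisfying \eqref{eq:colors}, and identify $G_1$
with $G_1^*$ through $\pi^*$. The true pairs are now the pairs $(u,u)$. Both $G_1$ and $G_2$
are subgraphs of $G_0\sim\calG(n,p)$, and their common edges form a graph $H\sim\calG(n,q)$.

\subsection{Success of Algorithm~\ref{alg:main} on Three Good Events}\label{sec:success}

Call a vertex set $W$ a \emph{cluster} if the graph on $W$ that joins vertices at distance
at most $2$ in $G_0$ is connected. Let $\tau=nq/100$, and consider the following properties:
\begin{enumerate}[(i)]
\item $H$ has no isolated vertex;
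\item any two distinct vertices have at most $\tau$ common neighbors in $G_0$;
\item every cluster $W$ with $2\le|W|\le n/10$ contains a vertex with more than $\tau$
$H$-neighbors outside $W$.
\end{enumerate}
The good events are:
\begin{itemize}
\item $\calE_1$: no pair $(u,v)$ with $u\ne v$ passes;
\item $\calE_2$: the pair $(u,u)$ passes for all but at most $n/10$ vertices $u\notin I$;
\item $\calE_3$: properties (i)--(iii) hold.
\end{itemize}

Suppose that all three occur. After Step 3, every match is correct and at most $n/10$
vertices are unmatched. We show by induction that Step 4 makes no mistake. Assume that all
matches so far are correct, and let $U\ne\emptyset$ be the set of unmatched vertices.
The score of a true pair $(u,u)$ is the number of $H$-neighbors of $u$ outside $U$.
The score of a false pair is at most the number of its common neighbors in $G_0$.

If no two vertices of $U$ are within distance $2$ in $G_0$, then every false pair has score
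$0$, while every true pair has positive score by (i).

Otherwise, take a maximal cluster $W\subset U$ with $|W|\ge2$. By maximality, no edge joins
$W$ to $U\setminus W$. So (iii) gives a true pair with score more than $\tau$, while every
false pair has score at most $\tau$ by (ii).

In both cases every pair of largest score is true. Hence $\widehat\pi=\pi^*$ on
$\calE_1\cap\calE_2\cap\calE_3$.

\subsection{Bounding the Probability of the Good Events}

We first rule out false pairs.

\begin{lemma}\label{lmm:false}
For distinct $u,v\notin I$, the pair $(u,v)$ passes with probability at most $n^{-3+o(1)}$.
\end{lemma}

\begin{proof}
Set aside the colors $\chi_2(u)$ and $\chi_1(v)$. At least $r=m-2\ge3/\epsilon$ colors remain,
and after renaming the colors we may assume that they include $1,\dots,r$.

For a vertex set $F$, a \emph{$c$-link on $F$} is a tree in the complete graph on $[n]$ made of
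\begin{itemize}
\item a path of length $a\in[\ell]$ from a seed $w\in I_c$ to a vertex $x\in F$, and
\item a path of length $b\in[\ell]$ from a vertex $z\ne x$ of the first path to a vertex
$y\in F\setminus\{x\}$,
\end{itemize}
where the two paths share only $z$, and $x,y$ are the only vertices of the tree in $F$.
A link has $a+b$ edges, none of them inside $F$. It has $a+b-1$ vertices outside $F$, one of
which is $w$. A \emph{chain} is a sequence $T_1,\dots,T_r$ in which $T_c$ is a $c$-link on
\[
F_c=\{u,v\}\cup V(T_1)\cup\dots\cup V(T_{c-1}).
\]

We claim that if $(u,v)$ passes, then $G_0$ contains a chain. For $c\le r$, let
$P_c\subset G_1$ and $Q_c\subset G_2$ be $c$-paths from a seed $w_c\in I_c$ to $u$ and to $v$,
respectively. We choose $T_c\subset P_c\cup Q_c$ for $c=1,\dots,r$ in turn.
Since $\chi_2(u)\ne c$ and $\chi_1(v)\ne c$, we have $u\notin Q_c$ and $v\notin P_c$.
So a common vertex of $P_c$ and $Q_c$ has color $c$ in both graphs. On the other hand, each
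vertex of $F_c$ is $u$, $v$, or a vertex of an earlier path, and so it has a color other than
$c$ in at least one graph. Therefore
\[
\text{no vertex of $F_c$ lies on both $P_c$ and $Q_c$.}
\]
In particular, $w_c\notin F_c$. Starting from $w_c$, cut $P_c$ and $Q_c$ at their first
vertices in $F_c$, say $x$ and $y$. Then $x\notin Q_c$ and $y\notin P_c$. Let $z$ be the last
vertex of the shortened $Q_c$ that lies on the shortened $P_c$. The shortened $P_c$ and the
part of $Q_c$ from $z$ to $y$ form a $c$-link on $F_c$. This proves the claim.

It remains to count chains. We always have $|F_c|\le2m\ell$. A $c$-link on a given set $F$ of
at most this size is specified by $x,y$, the lengths $a,b$, the position of $z$, the seed $w$,
and $a+b-2$ other vertices. By \eqref{eq:K},
\[
\sum_{c\text{-links }T\text{ on }F}p^{|E(T)|}
\le|F|^2\sum_{a,b=1}^{\ell}\ell\,K\,n^{a+b-2}p^{a+b}
\le 4m^2\ell^5\,\frac{Kd^{2\ell}}{n^2}
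\le 8m^2\ell^5n^{-\epsilon}.
\]
The links of a chain are edge-disjoint, so the chain lies in $G_0$ with probability
$\prod_c p^{|E(T_c)|}$. Summing over $T_r,T_{r-1},\dots,T_1$ in this order, the expected number
of chains in $G_0$ is at most $(8m^2\ell^5n^{-\epsilon})^r\le n^{-3+o(1)}$.
\end{proof}

For a true pair, one path of each color in $H$ is enough, and the usual neighborhood
exploration finds it.

\begin{lemma}\label{lmm:true}
For $u\notin I$, the pair $(u,u)$ passes with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Since $m$ is constant, it suffices to show for a fixed color $c$ that, with high probability,
$H$ has a path of length $\ell$ from $u$ to $I_c$ whose interior lies in $V_c$.
Let $\lambda=\lfloor nq/(16m^2)\rfloor$, so that $\lambda\to\infty$ and $\lambda=\Theta(d)$.
We build disjoint sets $S_0=\{u\}$ and $S_1,\dots,S_{\ell-1}\subset V_c$ such that
$|S_k|=\lambda^k$ and, for $k\ge1$, every vertex of $S_k$ has an $H$-neighbor in $S_{k-1}$.

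Given $S_0,\dots,S_{k-1}$, let $R=V_c\setminus(S_0\cup\dots\cup S_{k-1})$. At most
$\ell d^\ell=o(n)$ vertices have been used, so $|R|\ge n/(4m^2)$ by \eqref{eq:colors}.
Expose the edges of $H$ between $S_{k-1}$ and $R$; none of these pairs was exposed before.
As $q\lambda^{k-1}\le d^\ell/n\le1$, the number of vertices of $R$ with a neighbor in $S_{k-1}$
is binomial with mean
\[
|R|\left(1-(1-q)^{\lambda^{k-1}}\right)\ge\frac{n}{4m^2}\cdot\frac{q\lambda^{k-1}}{2}\ge2\lambda^k .
\]
By \eqref{eq:cheb}, there are at least $\lambda^k$ such vertices except with probability at
most $2\lambda^{-k}$, and we let $S_k$ consist of the first $\lambda^k$ of them. The
construction thus fails with probability at most $\sum_{k\ge1}2\lambda^{-k}=o(1)$.

The pairs between $S_{\ell-1}$ and $I_c$ are still unexposed. The probability that none of them
is an edge of $H$ is at most $\exp(-qK\lambda^{\ell-1})$. This is $o(1)$, because
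\eqref{eq:K} and $\ell=o(\log n)$ give
\[
qK\lambda^{\ell-1}=s^2\,\frac{Kd^\ell}{n}\left(\frac\lambda d\right)^{\ell-1}\ge n^{\epsilon-o(1)}.
\qedhere
\]
\end{proof}

The last lemma concerns the greedy step. Property (i) is the only place where the full
strength of \eqref{eq:it} is used.

\begin{lemma}\label{lmm:props}
Properties (i)--(iii) hold with high probability.
\end{lemma}

\begin{proof}
(i) The expected number of isolated vertices is $n(1-q)^{n-1}\le e^{\log n-nq+1}=o(1)$.

(ii) Two vertices have $\Bin(n-2,p^2)$ common neighbors. By \eqref{eq:upper}, this number
exceeds $\tau$ with probability at most $(100ep/s^2)^\tau=n^{-\omega(1)}$, since $p\to0$ and
$\tau\ge(\log n)/100$. Take a union bound over the pairs.

(iii) A cluster $W$ of size $k$ becomes connected in $G_0$ after adding at most $k-1$
vertices, so it lies in a tree $T\subset G_0$ with $t<2k$ vertices. By Cayley's formula, the
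expected number of such pairs $(T,W)$ is at most
\[
\sum_{t=k}^{2k-1}\binom nt t^{t-2}p^{t-1}2^t\le\sum_{t=k}^{2k-1}n(2ed)^t\le n(2ed)^{2k}.
\]
Fix a tree $T$ with fewer than $2k$ vertices and a set $W\subset V(T)$ of size $k\le n/10$.
The numbers of $H$-neighbors outside $V(T)$ of the $k$ vertices of $W$ are independent
binomials with mean at least $0.8nq$, and they are independent of the event $T\subset G_0$.
By \eqref{eq:lower}, each is at most $\tau$ with probability at most
$e^{3\tau-0.76nq}=e^{-0.73nq}$. Since $d=O(nq)$ and $nq\ge\log n$, property (iii) fails with
probability at most
\[
n\sum_{k\ge2}\left((2ed)^2e^{-0.73nq}\right)^k\le n\sum_{k\ge2}n^{-0.7k}=o(1).\qedhere
\]
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:main}}

The bounds above are uniform in $u$, $v$, and the value of $(I_0,\pi^*)$ satisfying
\eqref{eq:colors}. Lemma~\ref{lmm:false} and a union bound over $n^2$ pairs give
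$\prob{\calE_1}\to1$. By Lemma~\ref{lmm:true}, the expected number of $u\notin I$ for which
$(u,u)$ does not pass is $o(n)$, so $\prob{\calE_2}\to1$ by Markov's inequality.
Lemma~\ref{lmm:props} gives $\prob{\calE_3}\to1$. Since \eqref{eq:colors} holds with high
probability, the theorem follows from Section~\ref{sec:success}. \qed

\appendix

\section{Running Time of Algorithm~\ref{alg:main}}\label{app:time}

For a seed $w\in I_c$, the endpoints of its $c$-paths in each graph are found by a
breadth-first search of depth $\ell$ that continues only from vertices of color $c$. We then
mark every pair of endpoints, one from each graph, with the color $c$. A pair passes if it
receives all $m$ colors. This costs $O(n^2)$ for each of the $mK\le n$ seeds. Step 4 has at
most $n$ rounds. Finding a largest score costs $O(n^2)$, and so does adding the contribution
of one matched pair to the scores. The total is $O(n^3)$.

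\section{Tail Bounds}\label{app:tail}

A binomial or hypergeometric variable $X$ with mean $\mu>0$ has variance at most $\mu$.
By Chebyshev's inequality,
\begin{equation}\label{eq:cheb}
\prob{X\le\mu/2}\le4/\mu .
\end{equation}
If $X$ is binomial, then $\mathbb{E}\,e^{\theta X}\le\exp(\mu(e^\theta-1))$ for all real
$\theta$. Markov's inequality, with $e^\theta=t/\mu$ and with $\theta=-3$, gives
\begin{align}
\prob{X\ge t}&\le(e\mu/t)^t&&\text{for }t\ge\mu,\label{eq:upper}\\
\prob{X\le t}&\le e^{3t-0.95\mu}&&\text{for }t\ge0.\label{eq:lower}
\end{align}

\end{document}
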